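# Constant-Factor Sensitivity Bounds for All of Fisher's k-Statistics via Commuting Contractions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cross-moment microaggregation summarizes a cluster of $k$ records by its mean, covariance and coskewness, and masks these statistics with noise proportional to their sensitivity. They are the first three of Fisher's unbiased cumulant estimators, and the sensitivity reported for each is the product of the attribute ranges divided by $k$. We ask what replaces this rule at higher orders. For bounded numerical attributes, every order $r$ and every cluster size $k\geqslant r$, we show that the sensitivity to the replacement of one record equals, up to a universal constant factor, the value given by that rule times
$$r!\,\sup_{0<\rho\leqslant\pi/2}\frac{\sin^k\rho}{(2\rho)^r}.$$
This factor is $r!/2^r$ when $k=r$, and has order $r!/\pi^r$ once $k\geqslant r^2$. The lower bound holds for every unbiased estimator. The upper bound represents the records by commuting contractions on a Hilbert space, which avoids the exponential loss of the usual passage from one attribute to many. We also determine the largest magnitude of each estimator up to a constant factor, and show that for $\epsilon\leqslant1$ the Laplace mechanism has, up to a constant factor, the least worst-case noise among unbiased $\epsilon$-differentially private releases of one cumulant.

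**Index Terms**

Microaggregation, Differential privacy, Global sensitivity, Cumulants, k-Statistics.

## 1 Introduction

A data custodian who cannot publish individual records may still publish statistics of groups of records. Under differential privacy (DP), the noise that such a statistic requires is governed by its sensitivity, the largest change that one record can cause [4]. Deciding which statistics to release therefore calls for knowing their sensitivities.

Parra-Arnau, Domingo-Ferrer and Soria-Comas [1] proposed describing each microaggregation cluster by its mean and several cross moments. Their definition allows any number of moments, and their analysis covers the first three orders. For a cluster of $k$ records whose $j$-th attribute lies in $[0,\Lambda_j]$, they report the sensitivities
$$\frac{\Lambda_i}{k},\qquad \frac{\Lambda_i\Lambda_j}{k},\qquad \frac{\Lambda_i\Lambda_j\Lambda_l}{k}$$
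for a coefficient of the mean, of the unbiased covariance and of Fisher's unbiased coskewness. We call this pattern the *product rule*.

These three estimators begin the sequence of Fisher's k-statistics [2], whose $r$-th member estimates the joint cumulants of order $r$. It is natural to ask whether the product rule continues along the sequence, and what takes its place if it does not. Already at order three, the derivation in [1] passes through several nonconvex programs, so a different method is needed.

### 1.1 Contribution and Plan of this Paper

We answer the question up to a universal constant, for all orders and all admissible cluster sizes at once. Define the *amplification factor*
$$A(r,k)=r!\,\sup_{0<\rho\leqslant\pi/2}\frac{\sin^k\rho}{(2\rho)^r},\qquad 1\leqslant r\leqslant k. \tag{1}$$
Our contributions are the following.

- We prove that the sensitivity of the k-statistic of bounded attributes $j_1,\dots,j_r$, distinct or not, is between $2/\pi$ and $C_0$ times $A(r,k)\Lambda_{j_1}\cdots\Lambda_{j_r}/k$, where $C_0$ is universal (Theorem 10). The product rule fails for every $r\geqslant5$ and every $k\geqslant r$ (Proposition 14).
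- We show that the lower bound applies to every unbiased estimator. For $\epsilon\leqslant 1$, it follows that the Laplace mechanism has the least worst-case noise, up to a constant, among unbiased $\epsilon$-DP releases of one cumulant (Corollary 11).
- We find the largest magnitude of every k-statistic of order $r\geqslant2$ up to a constant (Corollary 12).
- We quantify the cost of unbiasedness. The k-statistic is more sensitive than the plug-in cumulant by a factor of at least a constant times $\exp(r^2/(\pi^2k))$, while the two sensitivities are comparable for $k\geqslant2r^2$ (Propositions 13 and 15).

We do not determine the exact sensitivity, and we have not optimized $C_0$.

Section 2 fixes the notation, and Section 3 discusses earlier work. Section 4 proves the sensitivity bounds and their consequences for anonymization. Section 5 examines how the bounds depend on $r$ and $k$. Section 6 concludes.

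## 2 Notation and Background

We write $[r]=\{1,\dots,r\}$ and denote the imaginary unit by $\mathrm i$. The letters $c$ and $C$ stand for positive universal constants that may change from line to line. Constants with a subscript are universal and fixed, and those implied by $O(\cdot)$ are universal too.

### 2.1 Microaggregation

Microaggregation partitions a data set into clusters and replaces the records of each cluster by a summary. As in [1, Section 4.2], we study the summary of one given cluster. The privacy of the procedure that forms the clusters is a separate matter, which we do not address.

A cluster $\mathcal C$ consists of $k$ records in the domain $\prod_{j=1}^d[0,\Lambda_j]$, and $\Lambda=(\Lambda_1,\dots,\Lambda_d)$. Two clusters are *neighbors* if one is obtained from the other by replacing one record.

### 2.2 Differential Privacy

**Definition 1 (Global sensitivity).** The sensitivity $\mathrm{GS}(f)$ of a query $f$ is the supremum of $\|f(\mathcal C)-f(\mathcal C')\|_1$ over neighbors $\mathcal C,\mathcal C'$.

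**Definition 2 ($\epsilon$-Differential privacy).** A randomized mechanism $\mathcal M$ is $\epsilon$-DP if $\mathrm P\{\mathcal M(\mathcal C)\in\mathcal O\}\leqslant e^\epsilon\,\mathrm P\{\mathcal M(\mathcal C')\in\mathcal O\}$ for all neighbors $\mathcal C,\mathcal C'$ and all measurable sets $\mathcal O$.

Adding independent Laplace noise of scale $\mathrm{GS}(f)/\epsilon$ to each component of $f$ yields an $\epsilon$-DP mechanism [4].

### 2.3 Statistical Quantities

The joint cumulant of bounded random variables $X_1,\dots,X_r$ is
$$\kappa(X_1,\dots,X_r)=\sum_{\mathcal P}(-1)^{|\mathcal P|-1}(|\mathcal P|-1)!\prod_{J\in\mathcal P}\mathrm E\prod_{a\in J}X_a,$$
where $\mathcal P$ runs over the partitions of $[r]$.

**Definition 3 (k-Statistic).** Let $k\geqslant r$, and let $x=(x_{ia})$ be a $k\times r$ table with rows $x_1,\dots,x_k$. Its k-statistic is
$$K_{r,k}(x)=\sum_{\varphi\colon[r]\to[k]}(-1)^{|\varphi|-1}\,\frac{(|\varphi|-1)!\,(k-|\varphi|)!}{k!}\prod_{a=1}^r x_{\varphi(a)a}, \tag{2}$$
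where $|\varphi|$ is the size of the image of $\varphi$.

A partition with $n$ blocks is induced by $k!/(k-n)!$ maps $\varphi$. Hence, for independent and identically distributed (i.i.d.) rows, the expectation of $K_{r,k}$ is the joint cumulant.

A symmetric function of the rows that has expectation zero under every finitely supported law vanishes identically [3]. So $K_{r,k}$ is the only symmetric unbiased estimator, and for $r=1,2,3$ it coincides with the estimators used in [1]. For the same reason, when $r\geqslant2$ it is unchanged by adding a constant to a column. It is also linear in each column.

For a tuple $\mathbf j=(j_1,\dots,j_r)$ of attributes, repetitions allowed, let $f_{\mathbf j}$ be the query that applies $K_{r,k}$ to those columns of the cluster, and put $\Lambda_{\mathbf j}=\Lambda_{j_1}\cdots\Lambda_{j_r}$. Let $S(r,k)$ be the maximum of $|K_{r,k}(x)-K_{r,k}(x')|$ over tables in $[0,1]^{k\times r}$ that differ in one row. Then
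$$\mathrm{GS}(f_{\mathbf j})\leqslant\Lambda_{\mathbf j}\,S(r,k). \tag{3}$$

Finally, $\kappa_r(p)$ denotes the $r$-th cumulant of a Bernoulli variable with mean $p$. It is a polynomial of degree $r$ in $p$.

### 2.4 Contractions

A contraction is an operator of norm at most one on a Hilbert space. We use the following form of von Neumann's inequality [13]. If $T$ is a contraction and $g,q$ are entire functions with $|g|^2+|q|^2\leqslant1$ on the unit circle, then
$$\|g(T)f\|^2+\|q(T)f\|^2\leqslant\|f\|^2\quad\text{for every vector }f. \tag{4}$$
Indeed, by the dilation theorem [14] there is a unitary $U$ on a larger space such that $T^nf$ is the orthogonal projection of $U^nf$ onto the original space for all $n\geqslant0$. Inequality (4) holds for $U$ by the spectral theorem, and projecting does not increase norms.

## 3 State of the Art

### 3.1 Sensitivity of Higher-Order Statistics

The closest work is [1], whose Propositions 5, 6 and 8 state the product rule for $r=1,2,3$. The last of these does not extend to the smallest admissible size, $k=3$: the samples $(0,0,1)$ and $(0,1,1)$ have third k-statistics $1/3$ and $-1/3$. Our proofs do not rely on those propositions.

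Sensitivities of raw monomial statistics of arbitrary order are computed in [7]. Such statistics are sums over the records, so the interactions between records in (2) do not arise. The literature on general k-statistics, for instance [5], [6], is concerned mainly with computing them.

Private U-statistics are studied in [8], [9]. Since $K_{r,k}$ is the U-statistic with kernel $K_{r,r}$, the standard estimate gives $S(r,k)\leqslant(r/k)S(r,r)$. This leaves $S(r,r)$ undetermined. Our results show that, even with its true value, the estimate loses a factor of order $(\pi/2)^r$ for large $k$.

### 3.2 Bounds on Cumulants and Multilinear Forms

The possible values of population cumulants of binary variables are discussed in [11]. Zhang [10] bounds population cumulants, including joint ones, by estimating the partition formula term by term. Applying that idea to (2), after shifting the data to $[-1/2,1/2]$, gives
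$$S(r,k)\leqslant\frac{2^{1-r}}{k}\sum_{\mathcal P}|\mathcal P|!=O\!\left(\frac{r!}{(2\ln2)^r\,k}\right).$$
By Theorem 10, this is exponentially too large for every $k$.

One could instead treat a single attribute and then polarize. The general polarization inequality, however, costs a factor $r^r/r!$ [12], which is again exponential.

Our argument borrows several ideas. Commuting nilpotent contractions on a graded space go back to Varopoulos [15]. Lemma 5 adapts two devices from the study of powers of a single operator: smallness of differences of powers, as in Katznelson and Tzafriri [16], and its combination with a Sobolev inequality, as in Coulhon and Saloff-Coste [17]. Evaluating an expectation at complex parameter values, as our lower bound does, is familiar from population recovery [18]. To the best of our knowledge, the order of magnitude of $S(r,k)$ has not been determined before.

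## 4 Sensitivity of k-Statistics

We first write the change in a k-statistic as an integral of matrix coefficients of a product of commuting operators. We then bound that integral, prove a matching lower bound, and draw the consequences for anonymization.

### 4.1 An Operator Model

For a power series $F$ in $t=(t_1,\dots,t_r)$ and a set $J\subseteq[r]$, let $\partial_JF$ be the derivative of $F$ at $t=0$, taken once in each variable $t_a$ with $a\in J$.

**Lemma 4 (Integral representation).** For every $k\times r$ table $x$ with $k\geqslant r$,
$$K_{r,k}(x)=-\int_0^1\partial_{[r]}\prod_{i=1}^k\bigl(1-ue^{x_i^{\mathrm T}t}\bigr)\frac{du}{u}. \tag{5}$$
If $x'$ is obtained by replacing the row $x_k$ with $x_k'$, then
$$K_{r,k}(x)-K_{r,k}(x')=\int_0^1\partial_{[r]}F_u\,du,\qquad F_u(t)=\bigl(e^{x_k^{\mathrm T}t}-e^{x_k'^{\mathrm T}t}\bigr)\prod_{i<k}\bigl(1-ue^{x_i^{\mathrm T}t}\bigr). \tag{6}$$

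*Proof:* By Leibniz's rule, the derivative in (5) equals
$$\sum_\varphi(-u)^{|\varphi|}(1-u)^{k-|\varphi|}\prod_ax_{\varphi(a)a}.$$
Since $\int_0^1u^{n-1}(1-u)^{k-n}du=(n-1)!\,(k-n)!/k!$, we recover (2). Subtracting (5) for the two tables gives (6). ■

Let $\mathcal H$ be the space of complex functions on the subsets of $[r]$, with the Hilbert norm
$$\|f\|^2=\sum_{n=0}^r\binom rn^{-1}\sum_{|J|=n}|f(J)|^2.$$
The restriction of $f$ to the sets of size $n$ is its *level* $f_n$, and we put $f_n=0$ for $n<0$ and $n>r$. Different levels are orthogonal. The indicators $\delta_\emptyset$ and $\delta_{[r]}$ are unit vectors that span levels $0$ and $r$.

To a record $y\in[-1,1]^r$ we associate the operator
$$(T_yf)(J)=\frac1{|J|}\sum_{a\in J}y_a\,f(J\setminus\{a\}),\qquad (T_yf)(\emptyset)=0,$$
which raises the level by one. Deleting a uniformly random element from a uniformly random set of size $n$ leaves a uniformly random set of size $n-1$. By Jensen's inequality, $T_y$ is therefore a contraction.

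To a power series $F$ we associate the vector $\widehat F(J)=\partial_JF/|J|!$. Leibniz's rule gives $\widehat{(y^{\mathrm T}t)F}=T_y\widehat F$. Every vector of $\mathcal H$ has the form $\widehat F$, so *the operators $T_y$ commute*. Moreover, for entire functions $g_i$,
$$\partial_{[r]}\prod_ig_i(y_i^{\mathrm T}t)=r!\,\Bigl\langle\prod_ig_i(T_{y_i})\,\delta_\emptyset,\ \delta_{[r]}\Bigr\rangle. \tag{7}$$

By (4) and (7), Cauchy's estimate for a product holds for mixed derivatives with no polarization loss. To reach the correct order of magnitude we need a further square-root gain, of the kind found in local limit theorems.

**Lemma 5 (Products of commuting factors).** Let $g$ be entire with real Taylor coefficients, let $\gamma>0$, and suppose that
$$|g(\zeta)|^2+\gamma\,|1+\zeta^2|^2\leqslant1\qquad\text{for }|\zeta|=1. \tag{8}$$
Let $N\geqslant1$ and $y_1,\dots,y_N\in[-1,1]^r$, and let $B$ be an operator that commutes with each $T_i=T_{y_i}$. Then
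$$\Bigl|\Bigl\langle B\prod_{i=1}^Ng(T_i)\,\delta_\emptyset,\ \delta_{[r]}\Bigr\rangle\Bigr|\leqslant\|B\|\,\min\Bigl\{1,\frac3{\sqrt{\gamma N}}\Bigr\}.$$

*Proof:* Each $g(T_i)$ is a contraction by (4), which gives the bound $\|B\|$. Taking $\zeta=1$ in (8) shows that $\gamma\leqslant1/4$, so this settles the case $N=1$.

Let $G$ be a product of $\nu\geqslant1$ of the factors, labeled $1,\dots,\nu$. We claim that
$$\|G^*\delta_{[r]}\|^2\leqslant\frac2{\sqrt{\gamma\nu}},\qquad\|G\delta_\emptyset\|^2\leqslant\frac2{\sqrt{\gamma\nu}}. \tag{9}$$

Take a unit vector $h^{(0)}$, and set $h^{(i)}=g(T_i)h^{(i-1)}$ and $f=h^{(\nu)}=Gh^{(0)}$. By (4) and (8),
$$\gamma\,\|(1+T_i^2)h^{(i-1)}\|^2\leqslant\|h^{(i-1)}\|^2-\|h^{(i)}\|^2.$$
The right-hand sides add up to at most one, so some $i$ satisfies $\|(1+T_i^2)h^{(i-1)}\|\leqslant(\gamma\nu)^{-1/2}$. For this $i$, put $b=(1+T_i^2)f$. Commutativity gives
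$$b=g(T_\nu)\cdots g(T_i)\,(1+T_i^2)h^{(i-1)},$$
and thus $\|b\|\leqslant(\gamma\nu)^{-1/2}$.

On level $n$ we have $f_n=b_n-T_i^2f_{n-2}$. Hence $\|f_n\|-\|f_{n-2}\|\leqslant\|b_n\|$, and
$$\|f_n\|^2-\|f_{n-2}\|^2\leqslant\|b_n\|\,(\|f_n\|+\|f_{n-2}\|).$$
Summing over $n=r,r-2,\dots$ and applying the Cauchy–Schwarz inequality,
$$|\langle Gh^{(0)},\delta_{[r]}\rangle|^2=\|f_r\|^2\leqslant2\,\|b\|\,\|f\|\leqslant2(\gamma\nu)^{-1/2}.$$
As $h^{(0)}$ was arbitrary, this is the first inequality in (9).

The adjoints $T_i^*$ are commuting contractions that lower the level by one, and $G^*=\prod_ig(T_i^*)$. The same argument, with the levels in reverse order, gives the second inequality.

For $N\geqslant2$, split the product into $G_1$ and $G_2$, with $\nu_1=\lfloor N/2\rfloor$ and $\nu_2=\lceil N/2\rceil$ factors. Since $\nu_1\nu_2\geqslant2N^2/9$, (9) yields
$$|\langle BG_1\delta_\emptyset,G_2^*\delta_{[r]}\rangle|\leqslant\frac{2\,\|B\|}{(\gamma^2\nu_1\nu_2)^{1/4}}\leqslant\frac{3\,\|B\|}{\sqrt{\gamma N}}.\qquad■$$

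### 4.2 The Upper Bound

We shall apply Lemma 5 to the factors of $F_u$, on a circle whose radius depends on $u$. The appropriate radius is $\arccos u$, with a small adjustment when $u$ is small.

**Lemma 6.** Let $0<\rho<\pi/2$ and $u=\cos\rho$. The function $g(\zeta)=(1-ue^{R\zeta})/M$ satisfies (8) in each of the following cases.

(i) $R=\rho$, $M=\sin\rho$ and $\gamma=u\rho^2/60$.

(ii) $\rho\geqslant\pi/4$, $|\lambda|\leqslant\lambda_0$, $R=\rho e^\lambda$, $M=\sin\rho\,\exp(\lambda\rho\cot\rho+C_1u\lambda^2)$ and $\gamma=c_1u$. Here $\lambda_0\in(0,1]$, $c_1$ and $C_1$ are suitable universal constants.

*Proof:* Let $|\zeta|=1$ and write $R\zeta=\alpha+\mathrm i\beta$, so that $\alpha^2=R^2|1+\zeta^2|^2/4$. Direct expansion gives
$$\sin^2\rho-|1-ue^{R\zeta}|^2=2ue^\alpha(\cos\beta-u\cosh\alpha). \tag{10}$$

Consider the entire function $\psi(s)=\cos\sqrt{\rho^2-s}$, for which $\psi(0)=u$ and $\psi'(0)=\sin\rho/(2\rho)$. With $a_l=(l+\frac12)\pi$, the product formula for the cosine gives
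$$\psi(s)=u\prod_{l\geqslant0}\Bigl(1+\frac s{a_l^2-\rho^2}\Bigr),\qquad\cosh\sqrt s=\prod_{l\geqslant0}\Bigl(1+\frac s{a_l^2}\Bigr).$$
Consequently, all Taylor coefficients of $\psi(s)-u\cosh\sqrt s$ are nonnegative. Keeping only the linear term and using $1-\rho\cot\rho\geqslant\rho^2/3$, we obtain for every real $\alpha$
$$\psi(\alpha^2)-u\cosh\alpha\geqslant\frac12\Bigl(\frac{\sin\rho}\rho-\cos\rho\Bigr)\alpha^2\geqslant\frac{\rho\sin\rho}6\,\alpha^2. \tag{11}$$

In case (i), $\cos\beta=\psi(\alpha^2)$ and $\alpha\geqslant-\pi/2$. By (10) and (11),
$$1-|g(\zeta)|^2\geqslant\frac{e^{-\pi/2}\,u\rho^3}{12\sin\rho}\,|1+\zeta^2|^2\geqslant\frac{u\rho^2}{60}\,|1+\zeta^2|^2.$$

In case (ii), put $\eta=R^2-\rho^2=2\rho^2\lambda+O(\lambda^2)$. For $|\lambda|\leqslant1$, the quantities $\alpha$ and $\eta$ lie in a fixed bounded set, and $\psi''$ is bounded on bounded sets uniformly in $\rho$. The mean value theorem then gives
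$$\cos\beta=\psi(\alpha^2-\eta)=\psi(\alpha^2)-\lambda\rho\sin\rho+O(|\lambda|\alpha^2+\lambda^2).$$
The coefficient $\rho\sin\rho/6$ in (11) exceeds $1/11$. For $\lambda_0$ small enough, therefore,
$$\cos\beta-u\cosh\alpha\geqslant\alpha^2/22-\lambda\rho\sin\rho-C\lambda^2.$$

Multiply this inequality by $e^\alpha$, which is bounded above and below by positive constants and equals $1+O(|\alpha|)$. The resulting cross term $O(|\lambda\alpha|)$ is absorbed by the terms in $\alpha^2$ and $\lambda^2$, by the inequality of arithmetic and geometric means. Thus
$$e^\alpha(\cos\beta-u\cosh\alpha)\geqslant c\,\alpha^2-\lambda\rho\sin\rho-C\lambda^2.$$
Since $1/2\leqslant\sin^2\rho\leqslant1$, (10) yields, for a suitable $C_1$,
$$\frac{|1-ue^{R\zeta}|^2}{\sin^2\rho}\leqslant1+2\lambda\rho\cot\rho+2C_1u\lambda^2-cu\alpha^2\leqslant\frac{M^2}{\sin^2\rho}-cu\alpha^2.$$
The ratio $M/\sin\rho$ is bounded above and $R$ is bounded below, so (8) follows. ■

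**Proposition 7 (Upper bound).** There is a universal constant $C_0$ such that $S(r,k)\leqslant C_0A(r,k)/k$ for all $1\leqslant r\leqslant k$.

*Proof:* We have $S(1,1)=1$ and $A(1,1)=1/2$, so assume $N=k-1\geqslant1$. Mapping $[0,1]$ affinely onto $[-1,1]$ multiplies differences of $K_{r,k}$ by $2^r$. It thus suffices to bound (6) by $C\,2^rA(r,k)/k$ for tables with entries in $[-1,1]$.

Replacing $t$ with $Rt$ multiplies $\partial_{[r]}F_u$ by $R^r$. Apply (7) and Lemma 5 with $B=\exp(RT_{x_k})-\exp(RT_{x_k'})$, whose norm is at most $2(e^R-1)$. For any $R,M,\gamma$ supplied by Lemma 6,
$$|\partial_{[r]}F_u|\leqslant2\,r!\,(e^R-1)\,\frac{M^N}{R^r}\,\min\Bigl\{1,\frac3{\sqrt{\gamma N}}\Bigr\}. \tag{12}$$

Substitute $u=\cos\rho$ in (6), which introduces the Jacobian $\sin\rho$. Put $Q(\rho)=r!\sin^k\rho/\rho^r$, so that $\sup Q=2^rA(r,k)$. We split the integral at $\rho=\pi/4$.

*The range $\rho\leqslant\pi/4$.* Use Lemma 6(i). Here $\gamma\geqslant\rho^2/85$ and $e^\rho-1\leqslant2\rho$, so (12) gives
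$$|\partial_{[r]}F_u|\sin\rho\leqslant C\,Q(\rho)/\sqrt N.$$
Since $r\leqslant k$,
$$(\ln Q)''=-\frac k{\sin^2\rho}+\frac r{\rho^2}\leqslant-k\Bigl(\frac1{\sin^2\rho}-\frac1{\rho^2}\Bigr)\leqslant-\frac k3.$$
Extend $Q$ continuously to $[0,\pi/2]$ and let $\rho_*$ be its maximizer. Then $Q(\rho)\leqslant Q(\rho_*)e^{-k(\rho-\rho_*)^2/6}$, and hence
$$\int_0^{\pi/2}Q(\rho)\,d\rho\leqslant2^rA(r,k)\sqrt{6\pi/k}. \tag{13}$$
This range therefore contributes at most $C\,2^rA(r,k)/k$.

*The range $\rho\geqslant\pi/4$.* Put $v=N\rho\cot\rho$. Then $Nu\leqslant v\leqslant\pi Nu/2$, and
$$\Bigl|\frac{dv}{d\rho}\Bigr|=N\,\frac{\rho-\sin\rho\cos\rho}{\sin^2\rho}\geqslant\frac N4.$$
Use Lemma 6(ii) with $\lambda=\lambda_0\operatorname{sgn}(r-v)/\sqrt{1+v}$. We have $\gamma N\geqslant cv$ and $Nu\lambda^2\leqslant1$, and
$$r!\,\frac{M^N}{R^r}\sin\rho=Q(\rho)\exp\bigl(\lambda(v-r)+C_1Nu\lambda^2\bigr).$$
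By (12), this range contributes at most
$$\frac{C\,2^rA(r,k)}N\int_0^\infty\exp\Bigl(-\frac{\lambda_0|v-r|}{\sqrt{1+v}}\Bigr)\frac{dv}{\sqrt v}.$$
Because $r\geqslant1$, we have $|v-r|/\sqrt{1+v}\geqslant|\sqrt v-\sqrt r|$. Taking $\sqrt v$ as the variable of integration shows that the last integral is at most $4/\lambda_0$. As $N\geqslant k/2$, the proof is complete. ■

Using only Lemma 6(i) and the first term of the minimum in (12), we also get a bound with no unspecified constant. For $k\geqslant2$,
$$S(r,k)\leqslant2\,r!\int_0^{\pi/2}(e^\rho-1)\,\frac{\sin^k\rho}{(2\rho)^r}\,d\rho.$$
By (13), its right-hand side exceeds $A(r,k)/k$ by a factor of at most $O(\sqrt k)$.

### 4.3 The Lower Bound

The expectation of a statistic of Bernoulli records is a polynomial in $p$, and the sensitivity of the statistic controls that polynomial at complex values of $p$ as well. For $0<\rho\leqslant\pi/2$, consider the filled ellipse
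$$\mathcal E_\rho=\{p\in\mathbb C:\ |p|+|1-p|\leqslant1/\sin\rho\}.$$
In particular, $\mathcal E_{\pi/2}=[0,1]$.

**Lemma 8 (Bernoulli cumulants on an ellipse).** For $r\geqslant1$ and $0<\rho\leqslant\pi/2$,
$$\max_{\mathcal E_\rho}|\kappa_{r+1}|\geqslant\frac{r!}{2\,(2\rho)^{r+1}},\qquad\max_{\mathcal E_\rho}|\kappa_r'|\geqslant\frac{2\,r!\sin^2\rho}{(2\rho)^{r+1}}.$$

*Proof:* Let $p(h)=e^h/(1+e^h)$. For real $h$, the Bernoulli law with mean $p(h)$ has cumulant generating function $\ln(1+e^{h+t})-\ln(1+e^h)$. Hence $\kappa_r(p(h))=p^{(r-1)}(h)$, and this identity extends to complex $h$. Differentiating it and using the partial fraction expansion of $p$,
$$\frac{\kappa_r'(p(h))}{4\cosh^2(h/2)}=\kappa_{r+1}(p(h))=(-1)^r\,r!\sum_{l\in\mathbb Z}\bigl(h-(2l+1)\pi\mathrm i\bigr)^{-r-1}. \tag{14}$$

Take $h=2\xi+\mathrm i(\pi-2\rho)$ with $\xi$ real. Then
$$|\cosh(h/2)|^2=\sin^2\rho+\sinh^2\xi\geqslant\sin^2\rho\,\cosh^2\xi.$$
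Since $|p(h)|+|1-p(h)|=\cosh\xi/|\cosh(h/2)|$, the point $p(h)$ lies in $\mathcal E_\rho$. The right-hand side of (14) has modulus $r!\,2^{-r-1}|Z(\xi)|$, where
$$Z(\xi)=\sum_{l\in\mathbb Z}(\rho+l\pi+\mathrm i\xi)^{-r-1}.$$
Both claims now follow once we show that $\sup_\xi|Z(\xi)|\geqslant\frac12\rho^{-r-1}$.

If $r$ is odd, all terms of $Z(0)$ are positive, and the term $l=0$ suffices.

If $r$ is even, integrate the uniformly convergent series $Z$ against $(\rho-\mathrm i\xi)^{-r-1}$. By residues, for real $a\neq0$,
$$\int_{\mathbb R}\frac{d\xi}{(a+\mathrm i\xi)^{r+1}(\rho-\mathrm i\xi)^{r+1}}=\begin{cases}2\pi\binom{2r}r(a+\rho)^{-2r-1},&a>0,\\[2pt]0,&a<0.\end{cases}$$
Every term thus contributes a nonnegative amount. Keeping only $l=0$ and substituting $\xi=\rho\tan\theta$,
$$\sup_\xi|Z(\xi)|\geqslant\frac{\int(\rho^2+\xi^2)^{-r-1}d\xi}{\int(\rho^2+\xi^2)^{-(r+1)/2}d\xi}=\rho^{-r-1}\frac{W_{2r}}{W_{r-1}},\qquad W_n=\int_{-\pi/2}^{\pi/2}\cos^n\theta\,d\theta.$$
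For $r=2$, the ratio $W_{2r}/W_{r-1}$ is $3\pi/16>1/2$. For $r\geqslant4$, recall that $W_n$ decreases and that $W_nW_{n+1}=2\pi/(n+1)$. The ratio is then at least $\sqrt{(r-1)/(2r+1)}>1/2$. ■

**Proposition 9 (Lower bound).** Let $1\leqslant r\leqslant k$. Suppose that $H\colon\{0,1\}^k\to\mathbb R$ has expectation $\kappa_r(p)$ on i.i.d. Bernoulli inputs with mean $p$, for every $p\in[0,1]$. Then the largest change $\Delta$ in $H$ caused by flipping one input satisfies
$$\Delta\geqslant\frac2\pi\,\frac{A(r,k)}k.$$

*Proof:* Let $|b|$ be the number of ones in a binary vector $b$. The hypothesis is the polynomial identity
$$\kappa_r(p)=\sum_{b\in\{0,1\}^k}H(b)\,p^{|b|}(1-p)^{k-|b|}. \tag{15}$$
Let $D_iH(b)$ be the change in $H$ when input $i$ goes from $0$ to $1$ and the other inputs equal $b$. Differentiating (15),
$$\kappa_r'(p)=\sum_{i=1}^k\ \sum_{b\in\{0,1\}^{k-1}}D_iH(b)\,p^{|b|}(1-p)^{k-1-|b|}. \tag{16}$$
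Hence $|\kappa_r'(p)|\leqslant k\Delta\,(|p|+|1-p|)^{k-1}$ for every complex $p$. By Lemma 8,
$$k\Delta\geqslant\frac{\sin\rho}\rho\cdot\frac{r!\sin^k\rho}{(2\rho)^r}\qquad\text{for }0<\rho\leqslant\pi/2.$$
It remains to use $\sin\rho/\rho\geqslant2/\pi$ and take the supremum over $\rho$. ■

### 4.4 Consequences for Anonymization

We can now state the main result.

**Theorem 10 (Sensitivity of k-statistics).** Let $1\leqslant r\leqslant k$, and consider clusters of $k$ records in $\prod_{j=1}^d[0,\Lambda_j]$. For every tuple $\mathbf j$ of $r$ attributes,
$$\frac2\pi\,A(r,k)\,\frac{\Lambda_{\mathbf j}}k\ \leqslant\ \mathrm{GS}(f_{\mathbf j})\ \leqslant\ C_0\,A(r,k)\,\frac{\Lambda_{\mathbf j}}k.$$
The query that returns all coefficients $f_{\mathbf j}$ with $j_1\leqslant\dots\leqslant j_r$ obeys the same bounds, with $\Lambda_{\mathbf j}$ replaced by its sum over these tuples.

*Proof:* The upper bounds follow from (3) and Proposition 7.

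For the lower bounds, take clusters whose $i$-th record is $b_i\Lambda$, with $b\in\{0,1\}^k$. On such clusters $f_{\mathbf j}=\Lambda_{\mathbf j}H(b)$, where $H(b)$ is the k-statistic of the table all of whose columns equal $b$. Proposition 9 applies to $H$. The pair of neighbors that it provides serves all tuples $\mathbf j$ simultaneously. ■

Thus, clusters that contain only two kinds of records already attain the worst case up to a constant, however many attributes are involved.

The next result shows that another unbiased estimator, or another noise distribution, cannot help by more than a constant. Call a mechanism *unbiased* for $\mathbf j$ if its expectation is $\kappa(X_{j_1},\dots,X_{j_r})$ whenever the records are i.i.d. copies of a random vector $X$ in the domain. Its *noise level* is the supremum, over clusters $\mathcal C$, of the standard deviation of its output on $\mathcal C$.

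**Corollary 11 (Unbiased private release).** Let $1\leqslant r\leqslant k$ and $0<\epsilon\leqslant1$. Every $\epsilon$-DP mechanism that is unbiased for $\mathbf j$ has noise level at least $A(r,k)\Lambda_{\mathbf j}/(\pi k\epsilon)$. The Laplace mechanism applied to $f_{\mathbf j}$ is unbiased and has noise level at most $\sqrt2\,C_0A(r,k)\Lambda_{\mathbf j}/(k\epsilon)$.

*Proof:* The second claim follows from Theorem 10.

For the first, let $\mathcal M$ have a finite noise level $\sigma$, and put $m(\mathcal C)=\mathrm E\,\mathcal M(\mathcal C)$. Apply Proposition 9 to $m/\Lambda_{\mathbf j}$ on the clusters used in Theorem 10. This gives neighbors with
$$|m(\mathcal C')-m(\mathcal C)|\geqslant\frac{2A(r,k)\Lambda_{\mathbf j}}{\pi k}.$$
We conclude by the argument of Chapman and Robbins [19]. The likelihood ratio $L$ of $\mathcal M(\mathcal C')$ with respect to $\mathcal M(\mathcal C)$ satisfies $|L-1|\leqslant e^\epsilon-1\leqslant2\epsilon$. Hence
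$$|m(\mathcal C')-m(\mathcal C)|=\bigl|\mathrm E\bigl[(\mathcal M(\mathcal C)-m(\mathcal C))(L-1)\bigr]\bigr|\leqslant2\epsilon\sigma.\qquad■$$

The algorithms of [1] truncate masked coefficients that are too large to be valid. At higher orders, that step requires the range of the statistic.

**Corollary 12 (Range).** For $2\leqslant r\leqslant k$ and every tuple $\mathbf j$ of $r$ attributes,
$$\frac{A(r,k)}{2r}\,\Lambda_{\mathbf j}\ \leqslant\ \max_{\mathcal C}|f_{\mathbf j}(\mathcal C)|\ \leqslant\ \pi C_0\,\frac{A(r,k)}{2r}\,\Lambda_{\mathbf j}.$$

*Proof:* Let $H$ be as in the proof of Theorem 10. By (15), $\max|H|\geqslant\sin^k\rho\,\max_{\mathcal E_\rho}|\kappa_r|$. The first inequality of Lemma 8, with $r-1$ in place of $r$, gives the lower bound.

For the upper bound, let $x\in[0,1]^{k\times r}$, and put $E_i=\exp(\sum_{a<r}x_{ia}t_a)$. Differentiating first with respect to $t_r$ in (5),
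$$K_{r,k}(x)=\sum_ix_{ir}U_i,\qquad U_i=\int_0^1\partial_{[r-1]}\Bigl[E_i\prod_{l\neq i}(1-uE_l)\Bigr]du.$$
Shift invariance in the last column gives $\sum_iU_i=0$. Furthermore,
$$E_i(1-uE_{i'})-E_{i'}(1-uE_i)=E_i-E_{i'}.$$
By (6), $U_i-U_{i'}$ is therefore a difference of values of $K_{r-1,k-1}$ on two tables that differ in one row. So all the $U_i$ lie within $S(r-1,k-1)/2$ of a common number $U$. With $\bar x_r$ the mean of the last column,
$$|K_{r,k}(x)|=\Bigl|\sum_i(x_{ir}-\bar x_r)(U_i-U)\Bigr|\leqslant\frac k4\,S(r-1,k-1)\leqslant\frac{C_0}2\,A(r-1,k-1).$$
Finally, $A(r-1,k-1)\leqslant\pi A(r,k)/r$, because $2\rho/\sin\rho\leqslant\pi$. ■

## 5 Evaluation of the Bounds

We now make the amplification factor explicit, and compare k-statistics with the product rule and with the plug-in estimator.

### 5.1 Dependence on the Cluster Size

Write $A(r,k)=r!/\tau^r$. By (1), the base $\tau$ depends only on $k/r$. It equals $2$ when $k=r$. For $k>r$, it equals $2\rho/\sin^{k/r}\rho$, where $\rho\in(0,\pi/2)$ solves $\tan\rho=(k/r)\rho$. Table 1 gives some values. For comparison, the termwise estimate of Section 3.2 has base $2\ln2\approx1.39$.

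TABLE 1: The base $\tau$ in $A(r,k)=r!/\tau^r$.

| $k/r$ | 1 | 2 | 3 | 5 | 10 | $\to\infty$ |
|---|---|---|---|---|---|---|
| $\tau$ | 2 | 2.76 | 2.90 | 3.01 | 3.08 | $\pi$ |

**Proposition 13 (Transition at $k\approx r^2$).** Uniformly for $1\leqslant r\leqslant k$,
$$\frac{r^2}{\pi^2k}\ \leqslant\ \ln\frac{\pi^rA(r,k)}{r!}\ =\ \frac{2r^2}{\pi^2k}+O\Bigl(\frac{r^3}{k^2}\Bigr).$$

*Proof:* With $\theta=\pi/2-\rho$, the middle quantity is the supremum of
$$\phi(\theta)=k\ln\cos\theta-r\ln(1-2\theta/\pi).$$
For $0\leqslant\theta\leqslant1$ we have $\phi(\theta)\geqslant-k\theta^2+2r\theta/\pi$. Taking $\theta=r/(\pi k)$ gives the inequality.

If $k\leqslant2r$, the expansion holds because $0\leqslant\sup\phi\leqslant r\ln(\pi/2)$. If $k>2r$, the maximizer satisfies $\tan\rho>2\rho$, so $\rho>1$ and $\theta\leqslant\tan\theta=r/(k\rho)<r/k$. On $[0,r/k]$,
$$\phi(\theta)=-k\theta^2/2+2r\theta/\pi+O(r^3/k^2).$$
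The quadratic part attains its maximum $2r^2/(\pi^2k)$ inside this interval. ■

### 5.2 Comparison with the Product Rule

**Proposition 14 (Failure of the product rule).** If $5\leqslant r\leqslant k$, then $\mathrm{GS}(f_{\mathbf j})>\Lambda_{\mathbf j}/k$ for every tuple $\mathbf j$ of $r$ attributes with positive ranges.

*Proof:* Suppose not. Then the function $H$ in the proof of Theorem 10 has $|D_iH|\leqslant1/k$, and (16) gives $|\kappa_r'|\leqslant1$ on $[0,1]$.

For $r\geqslant7$, this contradicts Lemma 8 with $\rho=\pi/2$, since $2\,r!/\pi^{r+1}>1$.

For $r=6$, put $s=p(1-p)$. Then $\kappa_6'(p)=(1-2p)(1-60s+360s^2)$, which exceeds $1.4$ at $p=2/5$.

For $r=5$, we have $\kappa_5'(1/2)=1$. By (16), this forces every $D_iH(b)$ to equal $1/k$. Then $\kappa_5'$ would be constant, which it is not. ■

### 5.3 Comparison with the Plug-In Estimator

Let $\tilde f_{\mathbf j}$ return the joint cumulant of the attributes $\mathbf j$ under the empirical distribution of the cluster. This estimator is biased for $r\geqslant2$.

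**Proposition 15 (Plug-in cumulant).** For all $r,k\geqslant1$,
$$\mathrm{GS}(\tilde f_{\mathbf j})\leqslant C_0\,\frac{r!}{\pi^r}\,\frac{\Lambda_{\mathbf j}}k.$$
If $k\geqslant2r^2$, the reverse inequality holds with $1/\pi$ in place of $C_0$.

*Proof:* Rescale so that all ranges equal one. Let $\mu$ be the empirical distribution of a cluster containing the record $y$, and put $\mu_s=\mu+s(\delta_{y'}-\delta_y)/k$ for $0\leqslant s\leqslant1$, where $\delta_y$ is the point mass at $y$.

For any $n\geqslant r$, the cumulant under $\mu_s$ is the expectation of $K_{r,n}$ on $n$ i.i.d. records drawn from $\mu_s$. Its derivative in $s$ is thus $n/k$ times an average of differences of $K_{r,n}$ on neighboring tables. By Proposition 7,
$$\mathrm{GS}(\tilde f_{\mathbf j})\leqslant nS(r,n)/k\leqslant C_0A(r,n)/k.$$
Let $n\to\infty$ and apply Proposition 13.

For the lower bound, let $P=\max_{[0,1]}|\kappa_r'|$, which is at least $2\,r!/\pi^{r+1}$ by Lemma 8. Markov's inequality [20] bounds the derivative of a polynomial of degree $n$ on $[0,1]$ by $2n^2$ times the maximum modulus of the polynomial there. Hence $|\kappa_r''|\leqslant2r^2P$ on $[0,1]$.

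Choose an interval $[l/k,(l+1)/k]\subseteq[0,1]$ that contains a maximizer of $|\kappa_r'|$. Then
$$\Bigl|\kappa_r\Bigl(\frac{l+1}k\Bigr)-\kappa_r\Bigl(\frac lk\Bigr)\Bigr|\geqslant\frac Pk-\frac{r^2P}{k^2}\geqslant\frac P{2k}.$$
The left-hand side is the change in $\tilde f_{\mathbf j}$ between the clusters with $l$ and $l+1$ all-one records, the other records being zero. ■

By Theorem 10 and Propositions 13 and 15, the ratio $\mathrm{GS}(f_{\mathbf j})/\mathrm{GS}(\tilde f_{\mathbf j})$ is at least $c\exp(r^2/(\pi^2k))$ for all $k\geqslant r$. It is at least $c\,(\pi/2)^r$ when $k=r$, and at most $C$ when $k\geqslant2r^2$.

## 6 Conclusions

The simple sensitivities of the mean, covariance and coskewness do not persist along Fisher's sequence of estimators. For bounded attributes, the product rule must be multiplied by the factor $A(r,k)$, and this correction is accurate up to a universal constant for every order $r$ and every cluster size $k\geqslant r$.

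The factor has two parts. The first, $r!/\pi^r$, is shared by the plug-in estimator on large clusters. The second, exponential in $r^2/k$, is the cost of unbiasedness. For $\epsilon\leqslant1$, every unbiased $\epsilon$-DP release of a cumulant incurs both in its worst-case noise.

The exact value of $S(r,k)$, and the tables that attain it, remain open.
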